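# The Limit of the p-step Bounds for Random Euclidean Vehicle Routing with Long Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the LP bounds of the p-step formulations of the capacitated vehicle routing problem (CVRP) with an unlimited fleet. The $n$ customers are uniformly distributed in the unit square, costs are Euclidean, and the total demand is $o(\sqrt n)$ vehicle loads. The optimal solution value is then asymptotic to $\beta\sqrt n$, where $\beta$ is the traveling salesman constant. We ask whether the p-step bounds approach this value as p grows, and prove that they do not. If p tends to infinity with $n$, at any rate, the bound is almost surely asymptotic to $\beta_*\sqrt n$, for a single constant $\beta_*$ that lies strictly between the Held–Karp constant and $\beta$. For fixed p, the asymptotic shortfall relative to $\beta_*$ is $O(p^{-1/3})$. In particular, on these instances even the set partitioning formulation with elementary routes has a relative integrality gap that does not vanish. This strengthens, in the plane, the known separation of the Held–Karp constant from $\beta$.

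## 1 Introduction

In the capacitated vehicle routing problem (CVRP), identical vehicles based at a depot have to serve a set of customers at minimum travel cost. Exact algorithms depend on strong LP bounds, so it is of interest to know how strong a bound is on a typical instance.

Dollevoet et al. (2020) study a family of formulations in which routes are assembled from elementary partial paths with p arcs, called p-steps. The family starts at the single-commodity flow formulation and ends at the set partitioning formulation. They determine for which pairs of parameters one LP bound always dominates the other, and report the bounds of benchmark instances. This leaves open what the bounds tend to on large random instances, and how large p has to be to get there.

In this paper, we answer these questions for uniformly distributed customers and long routes, by which we mean a total demand of $o(\sqrt n)$ vehicle loads. The optimal solution value is then asymptotic to the length $\beta\sqrt n$ of a shortest tour (Beardwood et al. 1959). One might expect the p-step bounds to approach this value, because any partition of the customers into paths with p arcs can be joined into a tour at cost $O(\sqrt{n/p})$. We show that they approach a strictly smaller value $\beta_*\sqrt n$.

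LP bounds have been analyzed on random instances before. Bramel and Simchi-Levi (1997) prove that the relative gap of the set covering formulation vanishes in a model where the number of vehicles grows linearly in $n$. Our result shows that this fails for long routes. For the traveling salesman problem, Goemans and Bertsimas (1991) prove that the Held–Karp bound is asymptotic to $\beta_{HK}\sqrt n$. The work closest to ours is that of Frieze and Pegden (2017). They prove that $\beta_{HK}<\beta$, and also that the constants of 2-factors without short cycles tend to $\beta$ as the required cycle length grows. Pegden and Sevekari (2020) extend the separation to comb inequalities of bounded size.

From Frieze and Pegden we take the idea of using rare, isolated configurations on which the behavior of a shortest tour is forced. A local modification is not sufficient in our case. If only one unit of flow passes through a configuration, then every elementary route that carries this flow has to visit all of its customers, and nothing is saved. We therefore rebuild a shortest tour globally into two routes that run close to each other in many places, at a cost that is small compared to the number of such places.

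Our main contribution is the convergence of the p-step bounds to a constant with

$$\beta_{HK}<\beta_*<\beta .$$

Hence, on random instances with long routes, no p-step formulation closes the gap, while a compact p-step formulation already exceeds the Held–Karp bound by a constant factor. The separations are qualitative, and our proofs give no useful numerical estimate of them.

Section 2 contains the definitions and the known results that we use. The LP bounds are analyzed in Section 3, and Section 4 concludes. The two separation proofs are given in the appendices.

## 2 The p-step formulation on random instances

We describe the instances and the formulation in Section 2.1, and collect facts about tours in Section 2.2.

### 2.1 Instances and formulation

Customers $1,\dots,n$ are located at the points of a set $X\subset[0,1]^2$. The depot is a fixed point of this square, labeled $0$ at the start of a route and $n+1$ at the end. Costs are Euclidean distances. Customer $i$ has demand $0<q_i\le Q$, and any number of vehicles of capacity $Q$ may be used. We write $z^*$ for the optimal solution value and

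$$v=\frac1Q\sum_{i=1}^n q_i$$

for the number of vehicle loads. In a *random instance*, $X=X_n$ consists of the first $n$ terms of a sequence of independent uniform points. The demands and the capacity may depend on $n$ and on the locations in any way.

A p-step $r$ consists of an elementary path and a prior demand $d_r$. The path has exactly p arcs, or at most p arcs if it starts at $0$. Its cost is $c_r$, its total demand is $q(r)$, and $0\le d_r\le Q-q(r)$. Let $a_r^i$ be the degree of customer $i$ on the path. Let $(e_r^i,q_r^i)$ be $(1,d_r+q_i)$ if the path starts at $i$, $(-1,-d_r-q(r))$ if it ends at $i$, and $(0,0)$ otherwise. The *p-step bound* $z_p$ is the minimum of $\sum_r c_rx_r$ over all $x\ge0$ of finite support such that

$$\sum_r a_r^ix_r=2,\qquad \sum_r e_r^ix_r=0,\qquad \sum_r q_r^ix_r=0\qquad (i=1,\dots,n).\tag{1}$$

The first two equations imply that one unit of flow leaves every customer. Dollevoet et al. (2020) show that $z_1\le z_p\le z_{n+1}$ for all p, where $z_1$ is the single-commodity flow bound and $z_{n+1}$ is the set partitioning bound.

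### 2.2 Tours and the Held–Karp bound

Let $T(S)$ be the length of a shortest tour through a finite set $S$, with $T(S)=0$ if $|S|\le1$. By Few (1955), if $S$ lies in a square of side $s$, then

$$T(S)\le 5s\sqrt{|S|}.\tag{2}$$

Graphs may have parallel edges. A graph is *even* if all degrees are even, and *Eulerian* if it is also connected. The length of an Eulerian graph is at least $T(S)$ for every set $S$ of its vertices. In a connected graph, every vertex set $O$ of even size has a *join*, that is, a set of edges whose vertices of odd degree are exactly those in $O$.

A *network* for $X$ assigns non-negative weights to the edges on a finite superset of $X$, such that every cut separating two points of $X$ has weight at least 2. Let $HK(X)$ be the minimum weighted length of a network for $X$. For $|X|\ge3$, this equals the Held–Karp bound, in which no additional points are allowed and all degrees are 2 (Goemans and Bertsimas 1993). Almost surely, $T(X_n)/\sqrt n\to\beta$ and $HK(X_n)/\sqrt n\to\beta_{HK}$ (Beardwood et al. 1959, Goemans and Bertsimas 1991).

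## 3 LP bounds

In Section 3.1, we relate the p-step bounds to fractional covers by tours and define $\beta_*$. We compare this constant with $\beta$ and $\beta_{HK}$ in Section 3.2, and derive the main result in Section 3.3.

### 3.1 Fractional covers

For a positive integer $k$, define

$$\Phi_k(X)=\min\big\{k\,\mathbb E\,T(S):\ S \text{ is a random subset of } X,\ \Pr(i\in S)\ge 1/k \text{ for all } i\in X\big\}.$$

This is the cost of covering $X$ by tours of total weight $k$. Deleting points at random shows that we may assume $\Pr(i\in S)=1/k$. We have $\Phi_1=T$. Moreover, $\Phi_{k+1}\le\Phi_k$, since $S$ can be replaced by the empty set with probability $1/(k+1)$.

**Proposition 1.** *For every $k$ there is a constant $\gamma_k$ such that $\Phi_k(X_n)/\sqrt n\to\gamma_k$ almost surely.*

*Proof.* By Steele (1981), such a limit exists for every functional $\Phi$ on finite planar sets with the following properties. It is zero on the empty set, monotone, translation invariant, homogeneous of degree one, and of finite variance on $X_n$. Furthermore, for some constant $C$, dividing a square of side $s$ into $m^2$ equal squares $B_j$ gives $\Phi(X)\le\sum_j\Phi(X\cap B_j)+Csm$ for all $X$ in that square.

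For $\Phi_k$, only the last property needs an argument. Take an optimal random set for each $X\cap B_j$, and connect their tours by a tour through one point of each non-empty set. By (2), the property holds with $C=5k$. □

We have $\beta=\gamma_1\ge\gamma_2\ge\dots\ge 0$, and we define $\beta_*=\lim_{k\to\infty}\gamma_k$. The next result is deterministic.

**Proposition 2.** *For every instance in the unit square and all positive integers p and $k$,*

$$\frac{k}{k+1}\Phi_{k+1}(X)-10\sqrt{k^2+\frac{2kn}{p}}\ \le\ z_p\ \le\ \Phi_k(X)+6v+3k .$$

*Furthermore, $T(X)\le z^*\le T(X)+6v+3$.*

*Proof.* For the upper bound, let $S$ attain $\Phi_k(X)$ with all marginals equal to $1/k$. Cut a shortest tour of $S$ greedily into paths of demand at most $Q$. Two consecutive paths have total demand above $Q$, so there are at most $1+2\sum_{i\in S}q_i/Q$ paths. Connecting one path to the depot costs less than 3. Giving each resulting route $k$ times its probability yields a solution to the set partitioning LP of cost at most $\Phi_k(X)+6v+3k$, and $z_p\le z_{n+1}$. For $k=1$ this solution is integer. Also $T(X)\le z^*$, as the routes of a solution form an Eulerian graph.

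For the lower bound, let $x$ attain $z_p$. A p-step that starts at a customer has p arcs leaving customers, so these p-steps have total weight at most $n/p$. By (1), the same holds for the p-steps that end at a customer.

Select each p-step $r$ independently with probability $1-e^{-x_r/k}\le x_r/k$, and let $S$ be the set of customers on selected p-steps. Every customer is in $S$ with probability at least $1-e^{-1/k}\ge 1/(k+1)$. Let $O$ consist of the depot and the endpoints of the selected p-steps, so that $\mathbb E|O|\le 1+2n/(kp)$. The selected paths, a shortest tour of $O$, and a suitable join in a second copy of that tour form an Eulerian graph. By (2) and Jensen's inequality,

$$\frac{\Phi_{k+1}(X)}{k+1}\le \mathbb E\,T(S)\le \frac{z_p}{k}+10\sqrt{1+\frac{2n}{kp}} .$$

Multiplying by $k$ gives the claim. □

### 3.2 Comparison with other constants

Two fractional tours are already cheaper than one tour by a constant factor.

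**Proposition 3.** *It holds that $\gamma_2<\beta$.*

We prove this in Appendix A, in three steps. First, we construct very small clusters that two fractional tours serve much more cheaply than a single tour. Second, we surround a cluster by four points that make the rest of a shortest tour independent of the contents of the cluster. Third, we split a tour into two routes that come close to each other in many places. Because of the second step, we can choose this split before looking at the clusters. A fixed proportion of these places then contains a profitable cluster, and the resulting saving exceeds the cost of the split.

**Proposition 4.** *It holds that $\beta_{HK}<\beta_*$.*

Here a local argument suffices, which we give in Appendix B.

### 3.3 The limit of the LP bounds

We can now state the main result.

**Proposition 5.** *The constant $\beta_*$ satisfies $\beta_{HK}<\beta_*<\beta$. There is an absolute constant $C$ such that, for random instances with $v=o(\sqrt n)$, the following statements hold almost surely.*

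1. *$z^*/\sqrt n\to\beta$.*
2. *$z_{p_n}/\sqrt n\to\beta_*$ for every sequence $p_n\to\infty$. This includes the set partitioning bound.*
3. *For every fixed p, all limit points of $z_p/\sqrt n$ lie in $[\beta_*-Cp^{-1/3},\,\beta_*]$.*

*Proof.* The strict inequalities follow from Propositions 3 and 4, and the first statement from Proposition 2. By Propositions 1 and 2, for every $k$ the limit points of $z_p/\sqrt n$ lie between

$$\frac{k}{k+1}\beta_*-10\sqrt{2k/p}\qquad\text{and}\qquad\gamma_k,$$

where the square root term is absent if $p=p_n\to\infty$. Letting $k\to\infty$ proves the second statement and the upper bound in the third. The remaining lower bound follows by taking $k=\lceil p^{1/3}\rceil$. □

The gap persists when $v$ is a small multiple of $\sqrt n$.

**Corollary 6.** *There is an $\varepsilon>0$ such that almost surely, for all large $n$, every random instance with $v\le\varepsilon\sqrt n$ satisfies $z_p\le(1-\varepsilon)z^*$ for all p.*

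*Proof.* We have $z_p\le(\gamma_2+6\varepsilon+o(1))\sqrt n$ and $z^*\ge(\beta-o(1))\sqrt n$, while $\gamma_2<\beta$. □

The order $\sqrt n$ cannot be increased. Suppose that demands are 1 and $Q$ is an integer. The single-commodity flow formulation sends at least $|S|/Q$ units of flow into and out of every customer set $S$ (Gouveia 1995). Integrating over circles around the depot gives $z_1\ge\frac2Q\sum_i c_{0i}$. Tour partitioning gives $z^*\le\frac2Q\sum_i c_{0i}+O(\sqrt n)$ (Haimovich and Rinnooy Kan 1985). Hence $z_1/z^*\to1$ almost surely if $v/\sqrt n\to\infty$.

Still assuming unit demands, let $z_{RC}$ be the LP bound of the undirected two-index formulation with all rounded capacity inequalities. It requires degree 2 at every customer, and weight at least $2\lceil |S|/Q\rceil$ on the cut of every customer set $S$.

**Corollary 7.** *There are a fixed p and an $\varepsilon>0$ such that, for random instances with unit demands and integer $Q$ with $Q/\sqrt n\to\infty$, almost surely $z_p\ge(1+\varepsilon)z_{RC}$ for all large $n$.*

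*Proof.* Multiply an optimal Held–Karp solution on the customers and the depot by $1-1/Q$, and add $2/Q$ to every depot edge. Each customer has degree 2, and the cut of a non-empty set $S$ has weight at least $2(Q-1+|S|)/Q\ge2\lceil|S|/Q\rceil$. Thus $z_{RC}\le HK(X)+3+3v$. Now choose p with $\beta_*-Cp^{-1/3}>\beta_{HK}$. □

Proposition 5 also has a consequence for cost allocation. If $v\le 1$, the dual of the set partitioning LP maximizes the total charge to the customers, such that no group pays more than its own tour from the depot. Faigle et al. (1998) give a Euclidean instance in which such charges cannot recover the cost of a shortest tour. On random instances, the recoverable fraction converges almost surely to $\beta_*/\beta<1$.

## 4 Conclusion and future research

On uniform Euclidean instances with $o(\sqrt n)$ vehicle loads, the p-step bounds approach the set partitioning bound at a rate that does not depend on the number of customers. Their common limit is strictly above the Held–Karp bound and strictly below the optimal solution value.

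We do not know the numerical value of $\beta_*$, or whether the exponent $1/3$ is best possible. For unit demands, our results do not decide whether there is a gap when $v$ is a large constant multiple of $\sqrt n$. It would also be interesting to know whether a gap remains after adding subset row inequalities.

## A Proof of Proposition 3

The proof uses three lemmas, one for each of the steps described in Section 3.2.

### A.1 Profitable clusters

**Lemma 8.** *For every $g>0$ there is a finite set $K\subset[0,1]^2$ with $T(K)-\Phi_2(K)>g$.*

*Proof.* Let $\Gamma$ be the union of $h$ ladders. For $j=0,\dots,h-1$, ladder $j$ has rails $[0,h]\times\{2j\}$ and $[0,h]\times\{2j+1\}$, and a rung at each of the abscissas $0,\dots,h$. The set $\Gamma$ has length $3h^2+h$ and contains $2h(h-1)$ vertices of degree three.

Let $\Gamma_1$ consist of the rails. Let $\Gamma_2$ consist of the rungs, the lower rail edges over $[i,i+1]$ for even $i$, and the upper rail edges over $[i,i+1]$ for odd $i$. Let $\Gamma_3$ consist of the rungs and the other rail edges. Each $\Gamma_l$ is a union of paths from left to right, and traversing these in alternating directions gives a closed curve of length $2h^2+O(h)$. Every point of $\Gamma$ lies in at least two of the three sets. Choosing uniformly among $K\cap\Gamma_1$, $K\cap\Gamma_2$, $K\cap\Gamma_3$ and $\emptyset$ therefore gives $\Phi_2(K)\le3h^2+O(h)$ for every finite $K\subset\Gamma$.

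Next, consider a closed rectifiable curve that covers $\Gamma$. It meets the circle of radius $\rho<1/2$ around a vertex of degree three at least three times. The number of these times is even or infinite, unless $\rho$ is one of the countably many local extreme values of the distance to the vertex along the curve. Integrating over $\rho$, the curve has length at least 2 in the open disc of radius $1/2$, whereas $\Gamma$ has length $3/2$ there. These discs are disjoint, so the curve has length at least $3h^2+h+h(h-1)=4h^2$.

It follows that $T(K)\ge4h^2-1$ for a sufficiently dense finite $K\subset\Gamma$. Otherwise, the Arzelà–Ascoli theorem would give a limit of tours that covers $\Gamma$ and has length at most $4h^2-1$. After scaling by $1/(2h)$, we obtain $T(K)-\Phi_2(K)\ge h/2-O(1)$. □

By scaling, such sets exist in every disc. Since $T$ and $\Phi_2$ are continuous in the locations, a homogeneous Poisson process on any given disc has the property in Lemma 8 with positive probability.

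### A.2 Frames

Let $t\ge10$. A finite set $X$ has a *frame* if exactly four of its points have norm in $(t^{-2},t)$, and these points $a,b,u_1,u_2$ are within distance $t^{-2}$ of

$$(-1/t,0),\qquad(1/t,0),\qquad(0,1),\qquad(1,1),$$

respectively. The points of norm at most $t^{-2}$ form the *core* $K$, which may be empty. Points of norm at least $t$ are *far*.

**Lemma 9.** *There is a value of $t$ with the following property. If $X$ has a frame and a far point, then every shortest tour of $X$ contains a path between $a$ and $b$ whose inner vertices are exactly the points of the core.*

*Proof.* Suppose that there are counterexamples with $t\to\infty$, and orient their tours. We pass to subsequences so that the same case applies throughout and all directions below converge. Directions are seen from the origin. If $y$ and $y'$ make an angle $\varphi$, then

$$\Delta(y,y'):=|y|+|y'|-|y-y'|\ \ge\ \tfrac12\min\{|y|,|y'|\}\,(1+\cos\varphi).\tag{3}$$

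Let $U=K\cup\{a,b\}$ and $U'=U\cup\{u_1,u_2\}$. Each of these sets lies in a disc around the origin whose radius $\rho$ is negligible compared to the norms of all other points. A *pass* through such a set is a maximal subpath of the tour inside it. The *neighbors* of a pass are its predecessor and its successor.

Suppose that there are at least two passes through one of these sets. If $y,y'$ are the successors of two passes, then $\Delta(y,y')\le4\rho$, since otherwise a 2-exchange of the two leaving edges shortens the tour. If $y,y'$ are the neighbors of one pass, then $\Delta(y,y')\le6\rho$, since otherwise moving this pass to the end of another one shortens the tour. By (3), in the limit:

(i) the successors of different passes have opposite directions;

(ii) the two neighbors of each pass have opposite directions.

By (i), there are at most two passes through $U$ and at most two through $U'$.

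We first show that there is only one pass through $U$. If there are two, their neighbors have limit directions $\pm e$ for some $e$. Hence one of $u_1,u_2$, say $w$, is not a neighbor of either pass. Let $w'$ be the other one. There are three cases.

- If $w'$ is a neighbor of neither pass, both passes are also passes through $U'$. Then $w$ lies on a third pass through $U'$, which is impossible.
- If $w'$ is a neighbor of both, the two passes and $w'$ form one pass through $U'$, whose neighbors have the same limit direction. As $w$ lies on another pass, this contradicts (ii) for $U'$.
- If $w'$ is a neighbor of exactly one, the other pass has two far neighbors. As there is no third pass through $U'$, the point $w'$ is visited between a point of $U$ and $w$. Removing $w'$ saves an amount that is bounded away from zero. One far neighbor of the other pass has the limit direction of $w'$, so inserting $w'$ on the edge to that neighbor costs $o(1)$. This shortens the tour.

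So there is one pass through $U$. Let $y_1,y_2$ be its predecessor and successor, and let $\xi_1,\xi_2$ be the first coordinates of their limit directions. If $\xi_1=\xi_2=\pm1$, then both neighbors are far and $\Delta(y_1,y_2)\to\infty$. Moving the pass next to $u_1$ would then shorten the tour. Therefore

$$2-|\xi_1-\xi_2|<3-\max\{|\xi_1|,|\xi_2|\}.\tag{4}$$

Represent $a$, the points of $K$, and $b$ by $-1$, $0$ and $1$. The pass becomes a walk on these three numbers, from $s_1$ to $s_2$ and of length $\ell$. The tour restricted to $K$ consists of at most three paths, of total length $\Lambda$. The part of the tour from $y_1$ to $y_2$ has length

$$|y_1|+|y_2|+\Lambda+\big(\ell-\xi_1s_1-\xi_2s_2+o(1)\big)/t .$$

If $s_1=0$ or $s_2=0$, then $\ell\ge3$, and $\ell-\xi_1s_1-\xi_2s_2$ is at least the right-hand side of (4). Visiting $a$, the paths in $K$, and $b$, in this order or in reverse, attains the left-hand side. Hence the pass has endpoints $a$ and $b$, a contradiction. □

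### A.3 Splitting a tour

Divide $[0,N)^2$ into half-open unit *boxes*, some of which are called *good*. A *chain* is a sequence of distinct boxes in which consecutive boxes touch in at least a corner. A *stretch* is a run of boxes in one row, either from a good box to the next good box, or between an end of the row and the nearest good box, with both ends included. Every box is in at most two stretches. We consider the following conditions.

(G1) Every chain of $N$ boxes contains at least $N/2$ good boxes.

(G2) The sizes of the stretches with more than $D$ boxes add up to at most $\kappa N^2$.

Let $Z$ be a cycle in the square with at most $AN^2$ vertices, with edges of length at most 1, and with a vertex in every good box. A *split* of $Z$ is a pair of Eulerian graphs, each on a subset of the vertices of $Z$, that together contain all edges of $Z$. Its *excess* is their total length minus the length of $Z$. A box is *$d$-shared* if it is good and both graphs have a vertex within distance $d$ of it.

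**Lemma 10.** *Fix $A\ge1$, $0<\kappa\le1$ and positive integers $D$ and $L$. If $N$ is sufficiently large and (G1) and (G2) hold, then $Z$ has a split with one of the following properties.*

*(a) The excess is at most $21\sqrt{A/L}\,N^2$, and at least $\kappa N^2/(4D)$ boxes are $D$-shared.*

*(b) The excess is at most $17\sqrt{A\kappa}\,N^2/L$, and at least $N^2/(20L)$ boxes are $1$-shared.*

*Proof.* Orient $Z$ and partition its vertices into $m\le AN^2/L+1$ subpaths of at most $L$ vertices, called *segments*. A stretch is *mixed* if it contains vertices of two different segments.

*Case 1: the mixed stretches have total size more than $2\kappa N^2$.* By (G2), at least $\kappa N^2/D$ mixed stretches have at most $D$ boxes. Color each segment red or blue, uniformly and independently. For some outcome, at least half of these stretches contain both colors. Such stretches together contain at least $\kappa N^2/(4D)$ good boxes.

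Give every edge of $Z$ the color of its tail, and let $Z'$ be a shortest tour through the first vertices of the segments. The vertices of odd degree in each color lie on $Z'$. Adding $Z'$ and a join in another copy of $Z'$ makes each color class Eulerian. By (2), the excess is at most $20N\sqrt m$, which gives (a).

*Case 2: the mixed stretches have total size at most $2\kappa N^2$.* For each row $j$, let $F_j$ consist of a minimum spanning tree on the vertices of each mixed stretch in that row. We regard these as new edges, distinct from those of $Z$. If a stretch has $s$ boxes with $\nu_1,\dots,\nu_s$ vertices, then by (2) its tree has length at most $3s+5\sum_l\sqrt{\nu_l}$. By the Cauchy–Schwarz inequality, the total length of all $F_j$ is at most

$$6\kappa N^2+5\sqrt{2\kappa N^2\cdot2AN^2}\le16\sqrt{A\kappa}\,N^2 .$$

The *belt* of row $j$ is the union of $F_j$ and all segments with a vertex in that row. It contains all vertices in the row. It is connected, because the vertices of each stretch lie in one segment or in one tree, and consecutive stretches share a good box. It extends at most $L-1$ rows above and below row $j$.

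Select the rows $j_i=j_0+2Li$, for $i=0,1,\dots$, counted from the bottom. By averaging, we can choose $0\le j_0<2L$ such that the sets $F_{j_i}$ have total length at most $8\sqrt{A\kappa}\,N^2/L$. The belts of the selected rows are disjoint. We use those with odd $i$ to correct parities, and those with even $i$ to obtain connectivity.

For odd $i$, let $E_i$ be the set of edges of $Z$ with an endpoint below row $j_i$. Its vertices of odd degree lie in row $j_i$, so they have a join $J_i$ in the belt of that row. Using symmetric differences, define the red and blue edge sets

$$\mathcal R=\mathop{\triangle}_{i\text{ odd}}\,(E_i\,\triangle\,J_i),\qquad \mathcal B=\mathcal R\,\triangle\,Z .$$

Both are even. Each edge of $Z$ is in exactly one of them, and each new edge is in both or in neither.

For even $i$, an edge of $Z$ in the belt of row $j_i$ is in none of the joins, and it is in $E_{i'}$ exactly when $i'>i$. All these edges therefore have the same color, and this color alternates over $i=0,2,4,\dots$. Add two copies of $F_{j_i}$ to this color, which then contains the whole belt. Also add to each color a shortest tour through one vertex of each of its belts. Both colors are still even, and the total added length is at most

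$$16\sqrt{A\kappa}\,N^2/L+10N^{3/2}.$$

Each color now has a *main* component that contains all of its belts. Every other component is Eulerian. Since $Z$ is connected, as long as other components remain, one of them shares a vertex with a main component, and we merge it into that main component. This adds no length and ends with a split whose excess is as required in (b).

It remains to count shared boxes. Call a box *open* if it is good and not $1$-shared. An open box contains vertices of exactly one of the two graphs, and this is the same graph for open boxes with a common side. For even $i$, all vertices of row $j_i$ belong to one graph, and all vertices of row $j_{i+2}$ belong to the other. Hence no sequence of open boxes with common sides connects these rows.

By planar duality for site percolation (Kesten 1982), the rectangle from row $j_i$ to row $j_{i+2}$ is then crossed from left to right by a chain of boxes that are not open. By (G1), at least $N/2$ of these boxes are good, and thus $1$-shared. The multiples $i$ of four give at least $N/(10L)$ disjoint rectangles, which proves (b). □

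### A.4 Completing the proof

**Proposition 3.** *It holds that $\gamma_2<\beta$.*

*Proof.* Fix $t$ as in Lemma 9. Let $X$ be a Poisson process of intensity $M^2$ on $[0,N)^2$. Divide each box into $M^2$ square cells, and identify the inscribed disc of each cell with the disc of radius $t$ by translation and scaling. A cell contains a frame with a positive probability that does not depend on $M$. Call a box good if one of its cells contains a frame. Boxes are good independently, and we fix $M$ such that each is good with probability at least $1-10^{-3}$.

Select the first frame in each good box, in a fixed order of the cells, and let $Y$ be $X$ without the selected cores. Whether a cell contains a frame does not depend on its core. Hence, given $Y$, the selected cores are independent Poisson processes on congruent discs. By Lemma 8, such a core $K$ satisfies

$$T(K)-\Phi_2(K)\ge4d+11\tag{5}$$

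with a probability $\delta(d)>0$, for every $d$. Put $A=2M^2+8M$, and choose $\kappa\le 1$, $D$ and $L$, in this order, such that

$$17\sqrt{A\kappa}<\frac{\delta(1)}{40},\qquad \sum_{s>D}s\,10^{-3(s-2)}\le\frac{\kappa}{10},\qquad 21\sqrt{A/L}<\frac{\delta(D)\,\kappa}{8D}.\tag{6}$$

We now let $N\to\infty$. Condition (G1) fails with probability at most $N^28^N2^N10^{-3N/2}=o(1)$. The $s-2$ inner boxes of a stretch of size $s$ are not good, so by (6) and Markov's inequality (G2) fails with probability at most $1/10$. Also $|X|\le2M^2N^2$ with probability $1-o(1)$. We condition on an outcome of $Y$ that satisfies (G1), (G2) and $|Y|\le 2M^2N^2$.

For a selected frame with core $K$, let $e(K)$ be the length of a shortest path from $a$ to $b$ through $K$, minus $|a-b|$. Since $|a-b|\le1$, we have $e(K)\ge T(K)-2$. Applying Lemma 9 to $X$ at every selected frame, and bypassing the cores, gives

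$$T(X)\ge T(Y)+\sum_K e(K).\tag{7}$$

Applying Lemma 9 to $Y$ shows that a shortest tour of $Y$ contains the edge $ab$ of every selected frame. Subdivide the edges of this tour that are longer than 1, to obtain a cycle $Z$ with edges of length at most 1. By (2), it has at most $|Y|+T(Y)\le AN^2$ vertices.

Choose a split as in Lemma 10, as a function of $Y$ only. Let $d=D$ in case (a) and $d=1$ in case (b). Call a selected core *useful* if its box is $d$-shared and it satisfies (5). Given $Y$, the number $W$ of useful cores is binomially distributed. With probability $1-o(1)$, it is at least $\delta(D)\kappa N^2/(8D)$ in case (a), and at least $\delta(1)N^2/(40L)$ in case (b). By (6), we then have

$$W-\text{excess}\ge cN^2\tag{8}$$

for a constant $c>0$.

We extend the two graphs of the split to cover $X$. For a core that is not useful, replace one copy of $ab$ by a shortest path through the core, at cost $e(K)$. For a useful core, draw a random set $S$ attaining $\Phi_2(K)$. If $S$ is not empty, attach a shortest tour of $S$ to each of the two graphs by a doubled edge of length at most $d+2$. The expected cost is at most

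$$\Phi_2(K)+4d+8\le T(K)-3\le e(K)-1 .$$

Both graphs remain Eulerian. If we pick one of them uniformly at random, it contains each point of $X$ with probability at least $1/2$. By (7) and (8),

$$\Phi_2(X)\le T(Y)+\text{excess}+\sum_Ke(K)-W\le T(X)-cN^2 .$$

This holds with probability at least $9/10-o(1)$. Given their number, the points of $X$ are independent and uniform. Hence, by Proposition 1, $\Phi_2(X)/N^2\to M\gamma_2$ and $T(X)/N^2\to M\beta$ in probability. We conclude that $\gamma_2\le\beta-c/M$. □

## B Proof of Proposition 4

Let $P(S)$ be the length of a shortest path through $S$. For a finite set $G$, let $\Psi(G)$ be the minimum of $\sum_{S\subseteq G}x_S\,(P(S)+1/2)$ over all $x\ge0$ that cover every point of $G$ with weight at least 1. We first construct a set on which $\Psi$ exceeds the Held–Karp bound.

**Lemma 11.** *There is a finite set $G$ in an open disc of radius $1/4$ with $\Psi(G)>HK(G)+6$.*

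*Proof.* By Lemma 8, take $K\subset[0,1]^2$ with $T(K)-\Phi_2(K)>11$. Adding one fixed point of $K$ to all tours of an optimal cover gives a network. Therefore $HK(K)\le\Phi_2(K)+6<T(K)-5$.

Let $G$ consist of $h^2$ translates of $K$ on a square grid with spacing $R$, where $h$ is even. A Hamiltonian cycle of the grid, together with a network for each translate, shows that

$$HK(G)\le h^2\big(R+HK(K)\big).$$

Give every point of $G$ the price $(R+T(K)-4)/|K|$. Fix $R$ so large that every proper subset of a translate has total price at most $R-2$. A path through a whole translate has length at least $T(K)-2$. Thus any path within one translate has a price of at most its length plus $R-2$. Edges between translates have length at least $R-2$, so the same bound holds for every path in $G$.

Scale lengths and prices by $1/(4hR)$. Then $G$ fits in the required disc, and every $S\subseteq G$ has price at most $P(S)+1/2$. So $\Psi(G)$ is at least the total price, and

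$$\Psi(G)-HK(G)\ge\frac{h^2\,(T(K)-4-HK(K))}{4hR}>\frac{h}{4R}.$$

It suffices to take $h\ge24R$. □

**Proposition 4.** *It holds that $\beta_{HK}<\beta_*$.*

*Proof.* Let $X$ be a Poisson process of intensity 1 on $[0,N)^2$. Call the inscribed disc of a box *special* if the set $G$ of points in it lies within distance $1/4$ of its center and satisfies $\Psi(G)>HK(G)+6$. By Lemma 11 and continuity, the discs are special independently with a probability $\delta_0>0$.

Fix $k$ and take tours of total weight $k$ attaining $\Phi_k(X)$. Add a fixed corner of the square to every tour, at total cost at most $3kN$. Every cut that separates two points of $X$ separates one of them from the corner, so these weighted tours form a network for $X$.

Subdivide the tours at the boundaries of the special discs, and delete everything inside these discs. A deleted piece that visits a non-empty set $S\subseteq G$ has length at least $P(S)+1/2$. The pieces cover each point of $G$ with weight at least 1, so the weighted length deleted from the disc is at least $\Psi(G)$.

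In each special disc, add the convex polygon through the subdivision points on its boundary, a doubled edge from one of these points to $G$, and an optimal Held–Karp solution on $G$. This costs at most $\pi+3/2+HK(G)<\Psi(G)-1$.

The result is again a network for $X$. Indeed, a cut that separates two vertices in one closed special disc has weight at least 2 on the added edges, and any other cut contains no deleted edge. Hence $HK(X)$ is at most $\Phi_k(X)+3kN$ minus the number of special discs. Dividing by $N^2$ and letting $N\to\infty$ gives $\beta_{HK}\le\gamma_k-\delta_0$. Since $\delta_0$ does not depend on $k$, it follows that $\beta_{HK}\le\beta_*-\delta_0$. □
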